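\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}

\title{\bf Power and sample size calculation for sparsely observed functional data through Le Cam equivalence with white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample size formulas for sparse functional data describe particular tests, and leave open how many subjects the best test needs. We address this question by proving that such data are asymptotically equivalent, in Le Cam's sense, to a Gaussian white noise experiment. We assume a bounded number of visits per subject and an error density whose logarithm has a bounded second derivative. The equivalence holds for perturbations of the mean with H\"older exponent above $1/2$ and supremum norm at most $n^{-a}$, $a>1/4$. The laws of the trajectories, the visit times and the missed visits are treated as given, but they are arbitrary and the error bound does not depend on them. For centered trajectories and errors of bounded variance, and noninformative visits with intensity bounded below, the equivalence is global. It can fail at exponent $1/2$. In a randomized trial with visits missing at random, a test of finite-sample level attains the optimal local power without knowing these laws, provided the scores can be estimated from blinded data at rate $n^{-1/4}$. For Gaussian trajectories and regular visit intensities we obtain the minimal sample size, with its exact constant, for detecting a small difference at an unknown time. No test is ``missing-immune'' for this problem. The proofs rest on an embedding of each subject in a Wright--Fisher diffusion.
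\end{abstract}

\section{Introduction}

A longitudinal trial measures each participant at a few irregular times, and some of the planned measurements are never taken. Its designers must nevertheless decide how many participants are needed to detect a difference between the mean trajectories of the arms. Functional data methods allow this comparison without a parametric model for the mean or the covariance. Pomann et al.\ (2016) and Wang (2021) test the hypothesis using the principal component scores of Yao et al.\ (2005). Koner and Luo (2023) give a power and sample size (PASS) formula for Wang's test under a working Gaussian assumption. They find that the computed power changes little when up to $40\%$ of the observations are missing, and call the test ``missing-immune''.

A formula for one test does not tell us what power the trial could deliver, or what missed visits cost when the data are fully used. The optimality results closest to these questions concern rates. Cai and Yuan (2011) and Patilea and Saidi (2026) give minimax rates for estimating the mean, and Mostafaiy and Dawood (2026) give a minimax separation rate for testing it. A rate determines a sample size only up to an unspecified factor.

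For independent measurements, Le Cam's theory gives a much stronger answer. Regression and density estimation are asymptotically equivalent to Gaussian white noise, so the attainable power functions are the same (Brown and Low 1996; Nussbaum 1996). Gaussian errors with random designs are treated by Brown et al.\ (2002), Rei{\ss} (2008) and Meister (2011), whose arguments use exact normality given the design. Grama and Nussbaum (2002) allow non-Gaussian errors by applying the Hungarian construction independently on short intervals. Neither structure is available for sparse functional data. The trajectories need not be Gaussian, attendance may depend on the responses, and one subject links distant parts of the time axis.

In this article we prove an equivalence theorem for such data. To our knowledge it is the first that allows non-Gaussian trajectories or outcome-dependent missingness. With boundedly many visits and a smooth error density, it holds on neighborhoods of radius almost $n^{-1/4}$ in any H\"older class of exponent above $1/2$, with no condition on the trajectories, the schedule or the missingness. On these neighborhoods, all three affect the attainable power only through one quadratic form. Under further conditions, stated with each result, we derive a global version, a randomization test that attains the optimal power, and a sample size formula that no test can improve to first order.

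The main tool is a finite-sample bound on the Le Cam distance for independent observations with bounded score vectors. We borrow from Eldan et al.\ (2020) the idea of running martingale embeddings of all summands at once, and from Meister (2011) the comparison of square roots of empirical and population covariance operators. Grama and Neumann (2006) used the Skorokhod embedding in an equivalence proof. What is particular to our argument is the choice of the Wright--Fisher diffusion, whose expected covariance stays proportional to its initial covariance, and a comparison of likelihoods under the alternative.

Section~\ref{sec:frame} describes the model and states the equivalence theorems. Section~\ref{sec:pass} derives the PASS formula, Section~\ref{sec:miss} applies it to missed visits, and Section~\ref{sec:disc} concludes. All proofs are in the Supplementary material.

\section{Testing framework}\label{sec:frame}

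We first describe one arm, in which $n$ subjects are independent and identically distributed. A subject has planned visit times $T=(T_1,\dots,T_N)$ in $[0,1]$, with $N\le m$, and responses
\begin{equation}\label{model}
Y_j=\mu(T_j)+U(T_j)+\epsilon_j,\qquad j=1,\dots,N.
\end{equation}
Here $U$ is a measurable random function, and the joint law of $(N,T,U)$ is arbitrary. The errors are independent of each other and of $(N,T,U)$. Throughout, they have a positive, twice continuously differentiable density $q$ with
\begin{equation}\label{err}
|(\log q)''|\le M.
\end{equation}
Normal, logistic and Student errors qualify. The set $R$ of attended visits is drawn from an arbitrary conditional distribution given $(T,U,Y)$, and we observe the record $O=(R,(T_j,Y_j)_{j\in R})$. We call the law of $(N,T,U)$, the density $q$ and this conditional distribution the \emph{design}. The design does not vary with $\mu$. The law of $O$ is denoted by $P_\mu$.

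Fix a reference mean $\mu_0$ and put $\xi_j=-(q'/q)(\epsilon_j)$. For bounded measurable $h,h'$, the score and the information are
\begin{equation}\label{score}
S(h)=\E_{\mu_0}\Big[\sum_{j\le N}h(T_j)\xi_j\,\Big|\,O\Big],\qquad
\cI(h,h')=\E_{\mu_0}[S(h)S(h')],
\end{equation}
and $\cI(h)=\cI(h,h)$.

Visits are \emph{missing at random} if, for each set $R_0$, the conditional probability of $R=R_0$ depends only on $T$ and $Y_{R_0}$. Then $\xi_j$ has conditional mean zero given $(T,R,Y_R)$ when $j\notin R$, and so
\begin{equation}\label{mar}
S(h)=\sum_{j\in R}h(T_j)\,\omega_j,\qquad \omega_j=\E_{\mu_0}(\xi_j\mid O).
\end{equation}
In the \emph{Gaussian model}, visits are missing at random, $U$ is a centered Gaussian process independent of $T$ with bounded covariance $\Sigma$, and the errors are $N(0,\tau^2)$. Write $h_R=(h(T_j))_{j\in R}$ and $G_R=(\Sigma(T_j,T_l))_{j,l\in R}+\tau^2I$. The attendance probabilities cancel from the likelihood ratio of $P_{\mu_0+h}$ to $P_{\mu_0}$, which equals $\exp\{S(h)-h_R^\top G_R^{-1}h_R/2\}$. We have
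\begin{equation}\label{gauss}
\omega=G_R^{-1}(Y_R-\mu_{0,R}),\qquad \cI(h)=\E_{\mu_0}[h_R^\top G_R^{-1}h_R].
\end{equation}
The second identity follows by differentiating twice, along multiples of $h$, the statement that the likelihood ratio has mean one. If $(\lambda_k,\psi_k)$ are the eigencomponents of $\Sigma$, the shrinkage scores of the projection-based test are $\lambda_kS(\psi_k)$. That test therefore keeps finitely many coordinates of $S$.

\subsection{Finite-sample distance to white noise}

For $1/2<s\le1$ and $L>0$, let
\[
\cH(\rho)=\{h:\ \|h\|_\infty\le\rho,\ |h(t)-h(t')|\le L|t-t'|^s\text{ for all }t,t'\}.
\]
H\"older balls of higher order are contained in such classes. We compare two experiments indexed by $h$. In $\cE_n$ we observe $n$ records from $P_{\mu_0+h}$. In $\cG_\nu$, for real $\nu>0$, we observe
\begin{equation}\label{wn}
Z=\sqrt\nu\,S(h)+\text{standard Gaussian white noise on }L^2(P_{\mu_0}).
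\end{equation}
That is, the coordinates of $\sqrt\nu S(h)$ in an orthonormal basis are observed with independent $N(0,1)$ errors. Up to equivalence, $\cG_\nu$ depends only on $\nu\cI$. When $\cI$ is given by a bounded operator on $L^2[0,1]$, it is the model $dZ(t)=\sqrt\nu\,(\cI^{1/2}h)(t)\,dt+dB(t)$ with $B$ a Brownian motion.

The Le Cam distance $\Delta$ between two experiments is the infimum of the numbers $\varepsilon$ such that each can be turned into the other, within total variation $\varepsilon$ for every parameter value, by a Markov kernel that does not depend on the parameter (Le Cam and Yang 2000). In particular, any power function in one experiment is matched in the other to within any $\varepsilon>\Delta$.

\begin{thm}\label{local}
Assume \eqref{model} and \eqref{err}. There is a constant $C=C(s,L,m,M)$ such that, for every design, every $\mu_0$, every $n\ge2$ and every $0<\rho\le1$, the experiments with parameter set $\cH(\rho)$ satisfy
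\[
\Delta(\cE_n,\cG_n)\le C(\log n)^3\big\{\sqrt n\,\rho^2+\rho^{\,1-1/(2s)}\big\}.
\]
In particular, the distance tends to zero uniformly over designs if $\rho=n^{-a}$ with $a>1/4$.
\end{thm}

Theorem~\ref{local} covers fixed and random schedules, visit times that depend on $U$, and nonignorable dropout. The information may be degenerate. The kernels may use the design and $\mu_0$, a point to which we return in Section~\ref{sec:power}. Since $\Delta$ is subadditive over independent products, the theorem applies to any fixed number of arms, each with its own size and design.

Local asymptotic normality describes alternatives with $n\cI(h)$ bounded. That is insufficient when the shape of the effect is unknown, because $n\cI(h)$ must then diverge before the effect can be detected. Theorem~\ref{local} allows $n\cI(h)$ to be almost as large as $\sqrt n$. It follows from the next result, in which $|\cdot|$ is the Euclidean norm.

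\begin{thm}\label{general}
Let $P_1,\dots,P_n$, $n\ge2$, be probability measures on standard Borel spaces. Let $x_i$ be an $\mathbb R^D$-valued function with mean zero under $P_i$ and $|x_i|\le K$, and put $\Gamma=\sum_i\mathrm{Cov}(x_i)$. Let $\Theta\subset\mathbb R^D$ be such that $|v|\le r$ and $|x_i^\top v|\le b\le1/2$ for all $v\in\Theta$ and all $i$. Then, with $\ell=\log(2nD)$ and a universal constant $C$,
\[
\Delta\Big(\Big\{\bigotimes_{i}(1+x_i^\top v)P_i\Big\}_{v\in\Theta},\ \big\{N(\Gamma^{1/2}v,I_D)\big\}_{v\in\Theta}\Big)
\le C\big(\ell^2Kr+\ell\sqrt n\,b^2\big).
\]
\end{thm}

The dimension enters explicitly only through its logarithm. No lower bound on $\Gamma$ and no independence between the coordinates of $x_i$ is required.

\subsection{Global asymptotic equivalence}

When visits are noninformative, the reference mean can be removed. In this subsection $T$ denotes the visits actually attended, so that $R=\{1,\dots,N\}$. This includes visits missing completely at random. We take $\mu_0=0$, and the parameter is $\mu$ itself.

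\begin{thm}\label{global}
Assume in addition that $T$ is independent of $U$, that $U(t)$ and $\epsilon_j$ have mean zero with $\mathrm{Var}\,U(t)+\mathrm{Var}\,\epsilon_j\le\sigma^2$ for all $t$, and that the visit intensity $F(J)=\E\sum_j1\{T_j\in J\}$ satisfies $F(J)\ge c_0|J|$ for all intervals $J\subset[0,1]$, with $c_0>0$. Then, on the parameter set $\cH(\infty)$ and for $n\ge2$,
\[
\Delta(\cE_n,\cG_n)\le C(\log n)^4\,n^{-(2s-1)/(4s+2)},
\]
where $C$ depends only on $s,L,m,M,\sigma$ and $c_0$.
\end{thm}

Up to logarithms, this is the rate that Ray and Schmidt-Hieber (2018) found for Poisson intensities bounded away from zero. The construction of Brown and Zhang (1998) shows that the smoothness condition cannot be relaxed in either Theorem~\ref{local} or Theorem~\ref{global}. We include it for completeness.

\begin{prop}\label{sharp}
Let $s=1/2$, $N=1$, $U=0$, $T_1$ uniform and always attended, and $\epsilon_1\sim N(0,1)$. On $\cH(Ln^{-1/2})$ we have $\liminf_n\Delta(\cE_n,\cG_n)>0$.
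\end{prop}

\section{Power and sample size (PASS) calculation formula}\label{sec:pass}

\subsection{Power function}\label{sec:power}

Consider a trial in which subject $i$ receives a label $A_i\sim\mathrm{Bernoulli}(p)$, independently, with $0<p<1$. Given the label, the record $O_i$ has law $P_\mu$ with $\mu=\mu_0+(A_i-p)\eta$. Thus $\mu_0$ is the pooled mean, $\eta$ is the difference between the arms, and the design is common to both. We test $H_0:\eta=0$ at level $\alpha\in(0,1)$. For a nonempty set $\cA$ of effects, let
\[
\cP_\nu(\cA)=\sup_\phi\ \inf_{\eta\in\cA}\ \E_\eta\,\phi(Z),
\]
where the supremum is over level-$\alpha$ tests in $\cG_\nu$. An estimator is \emph{blinded} if it uses the records but not the labels.

\begin{thm}\label{power}
Fix the design, $\mu_0$ and $a>1/4$, and put $\nu=np(1-p)$. The following hold as $n\to\infty$, uniformly over $\cA\subset\cH(n^{-a})$.
\begin{enumerate}
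\item[(i)] Among level-$\alpha$ tests that may use the design and $\mu_0$, the best guaranteed power over $\cA$ is $\cP_\nu(\cA)+o(1)$.
\item[(ii)] Suppose that visits are missing at random, and that blinded estimators of the weights in \eqref{mar} satisfy, under $H_0$,
\begin{equation}\label{rate}
\frac1n\sum_{i=1}^n\sum_{j\in R_i}(\widehat\omega_{ij}-\omega_{ij})^2=O_p(n^{-1/2}).
\end{equation}
Then there is a test, constructed from the data, these estimators, $\cA$, $p$ and $\alpha$ alone, whose guaranteed power over $\cA$ is $\cP_\nu(\cA)+o(1)$. Its rejection probability is at most $\alpha$ for every $n$ whenever the labels are independent of the records, whether or not \eqref{rate} holds.
\end{enumerate}
\end{thm}

The white noise power is thus both a ceiling for all tests and attainable, and the attendance probabilities need not be estimated. In the Gaussian model, \eqref{rate} holds on substituting into \eqref{gauss} any blinded estimators of $\mu_0$, $\Sigma$ and $\tau^2$ with uniform errors $O_p(n^{-1/4})$, because $G_R\succeq\tau^2I$. Local linear smoothers achieve this for noninformative visits under the smoothness conditions of Li and Hsing (2010). For outcome-dependent attendance, \eqref{rate} remains an assumption on the estimators chosen.

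\subsection{Sample size calculation}

Suppose the trial must detect a difference of size $\delta$ at some unknown time. For a fixed $\kappa\ge1$, let
\[
\cA_\delta=\{\eta\in\cH(\kappa\delta):\ \|\eta\|_\infty\ge\delta\}.
\]
Given $\gamma\in(\alpha,1)$, let $n^*(\delta)$ be the smallest $n$ for which some level-$\alpha$ test, allowed to use the design and $\mu_0$, has power at least $\gamma$ throughout $\cA_\delta$. We assume that
\begin{equation}\label{form}
\cI(h,h')=\int w\,hh'+\iint k(t,t')h(t)h'(t')\,dt\,dt',\qquad \cI(h)\ge c\|h\|_2^2,
\end{equation}
where $w$ is continuous and positive on $[0,1]$, $k$ is bounded and $c>0$. Section~\ref{sec:miss} verifies this in the Gaussian model.

\begin{prop}\label{size}
Assume \eqref{form} and put $w_*=\min_t w(t)$. As $\delta\to0$, $n^*(\delta)/n_0(\delta)\to1$, where
\begin{equation}\label{pass}
n_0(\delta)=\frac{(s+1)(2s+1)}{2s^3}\cdot\frac{L^{1/s}\log(1/\delta)}{p(1-p)\,w_*\,\delta^{2+1/s}} .
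\end{equation}
Under the conditions of Theorem~\ref{power}(ii), for any $\varepsilon>0$, the test given there has guaranteed power tending to one with $\lceil(1+\varepsilon)n_0(\delta)\rceil$ subjects.
\end{prop}

The dependence on $s$ and $L$ is that of Lepski and Tsybakov (2000) for homogeneous white noise. The design enters only through $w_*$, while $\alpha$, $\gamma$ and $\kappa$ do not affect the leading term.

\section{Effect of missed visits}\label{sec:miss}

In the Gaussian model, define $w$ by
\begin{equation}\label{w}
\int_J w=\E_{\mu_0}\sum_{j\in R}(G_R^{-1})_{jj}\,1\{T_j\in J\}.
\end{equation}
Each visit is weighted by the reciprocal of the error variance in predicting it from the subject's other attended visits. The same weight appears in the variance of the kernel estimator of Wang (2003). Let $w^{\rm full}$ and $n^*_{\rm full}$ refer to the trial in which every planned visit is attended.

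\begin{prop}\label{missing}
In the Gaussian model, suppose that the measure $\E\sum_{j\ne l}1\{(T_j,T_l)\in\cdot\}$ has a bounded density, and that $w$ and $w^{\rm full}$ exist and are continuous and positive. Then \eqref{form} holds for both trials. If every planned visit has conditional attendance probability at most $\theta$ given $T$, under $\mu_0$, then
\[
\lim_{\delta\to0}\frac{n^*(\delta)}{n^*_{\rm full}(\delta)}=\frac{w_*^{\rm full}}{w_*}\ge\frac1\theta .
\]
\end{prop}

For this problem, enlarging the trial just enough to restore the number of measurements is therefore the least that is required. A missed visit is lost, and it also no longer helps to predict the remaining ones.

For an example with compound symmetry, let $U$ be a random intercept of variance $\tau^2$. Take $m$ independent uniform visits, each attended independently with probability $\theta$. Then $(G_R^{-1})_{jj}=\tau^{-2}|R|/(|R|+1)$, and
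\[
\tau^2w=\E\frac{|R|^2}{|R|+1}=m\theta-1+\frac{1-(1-\theta)^{m+1}}{(m+1)\theta}.
\]
Table~\ref{tab} evaluates the resulting ratio. For comparison, the information about a constant effect is $\cI(1)=\tau^{-2}\E\{|R|/(|R|+1)\}$, which falls by only $13\%$ when $m=5$ and $40\%$ of visits are missed. Near-immunity is thus possible for an effect of known shape, but it does not extend to an effect at an unknown time.

\begin{table}[h]
\centering
\caption{Limiting inflation of the minimal sample size in the random intercept model.}\label{tab}
\begin{tabular}{lccc}
\hline\hline
Visits missed & $10\%$ & $20\%$ & $40\%$\\ \hline
$m=5$ & 1.13 & 1.30 & 1.83\\
$m=8$ & 1.12 & 1.28 & 1.78\\
Lower bound $1/\theta$ & 1.11 & 1.25 & 1.67\\
\hline\hline
\end{tabular}
\end{table}

\section{Conclusion and discussion}\label{sec:disc}

Under \eqref{model} and \eqref{err}, power calculations for effects in $\cH(n^{-a})$, $a>1/4$, reduce to calculations in Gaussian white noise. The reduction includes several arms with unequal covariances, a setting that Koner and Luo (2023) raise for future work, although we do not derive the laws of particular MANOVA statistics.

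Formula \eqref{pass} is a first-order limit whose lower-order terms may matter at practical sample sizes. The test in Theorem~\ref{power}(ii) is defined by an optimization over label assignments, and we do not claim that it is fast to compute. Efficient implementations, and the case of unknown designs that differ between arms, remain open.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Brown, L. D., Cai, T. T., Low, M. G. and Zhang, C.-H. (2002), Asymptotic equivalence theory for nonparametric regression with random design, \emph{Ann. Statist.} 30, 688--707.

Brown, L. D. and Low, M. G. (1996), Asymptotic equivalence of nonparametric regression and white noise, \emph{Ann. Statist.} 24, 2384--2398.

Brown, L. D. and Zhang, C.-H. (1998), Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2, \emph{Ann. Statist.} 26, 279--287.

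Cai, T. T. and Yuan, M. (2011), Optimal estimation of the mean function based on discretely sampled functional data: phase transition, \emph{Ann. Statist.} 39, 2330--2355.

Eldan, R., Mikulincer, D. and Zhai, A. (2020), The CLT in high dimensions: quantitative bounds via martingale embedding, \emph{Ann. Probab.} 48, 2494--2524.

Ethier, S. N. and Kurtz, T. G. (1986), \emph{Markov Processes: Characterization and Convergence}, Wiley.

Grama, I. and Neumann, M. H. (2006), Asymptotic equivalence of nonparametric autoregression and nonparametric regression, \emph{Ann. Statist.} 34, 1701--1732.

Grama, I. and Nussbaum, M. (2002), Asymptotic equivalence for nonparametric regression, \emph{Math. Methods Statist.} 11, 1--36.

Koner, S. and Luo, S. (2023), Power and sample size calculation of two-sample projection-based testing for sparsely observed functional data, arXiv:2310.06252.

Le Cam, L. and Yang, G. L. (2000), \emph{Asymptotics in Statistics: Some Basic Concepts}, 2nd edn, Springer.

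Lepski, O. V. and Tsybakov, A. B. (2000), Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point, \emph{Probab. Theory Related Fields} 117, 17--48.

Li, Y. and Hsing, T. (2010), Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data, \emph{Ann. Statist.} 38, 3321--3351.

Meister, A. (2011), Asymptotic equivalence of functional linear regression and a white noise inverse problem, \emph{Ann. Statist.} 39, 1471--1495.

Mostafaiy, B. and Dawood, M. A. (2026), Robust global testing for mean functions in sparse and dense functional and longitudinal data, arXiv:2610.38307.

Nussbaum, M. (1996), Asymptotic equivalence of density estimation and Gaussian white noise, \emph{Ann. Statist.} 24, 2399--2430.

Patilea, V. and Saidi, M. (2026), Optimal estimation and goodness-of-fit testing of the mean for sparse longitudinal functional data, arXiv:2609.19889.

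Pomann, G.-M., Staicu, A.-M. and Ghosh, S. (2016), A two-sample distribution-free test for functional data with application to a diffusion tensor imaging study of multiple sclerosis, \emph{J. R. Stat. Soc. C} 65, 395--414.

Ray, K. and Schmidt-Hieber, J. (2018), The Le Cam distance between density estimation, Poisson processes and Gaussian white noise, \emph{Math. Stat. Learn.} 1, 101--170.

Rei{\ss}, M. (2008), Asymptotic equivalence for nonparametric regression with multivariate and random design, \emph{Ann. Statist.} 36, 1957--1982.

Tropp, J. A. (2016), The expected norm of a sum of independent random matrices: an elementary approach, in \emph{High Dimensional Probability VII}, Birkh\"auser, 173--202.

Wang, N. (2003), Marginal nonparametric kernel regression accounting for within-subject correlation, \emph{Biometrika} 90, 43--52.

Wang, Q. (2021), Two-sample inference for sparse functional data, \emph{Electron. J. Stat.} 15, 1395--1423.

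Yao, F., M\"uller, H.-G. and Wang, J.-L. (2005), Functional data analysis for sparse longitudinal data, \emph{J. Amer. Statist. Assoc.} 100, 577--590.
\par}

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\bf\Large Supplementary material}\end{center}

We first prove a lemma on matrix square roots and Theorem~\ref{general}. The remaining results then follow in the order of their statement.

\section{Proof of theorems}

The constant $C$ may change from line to line. For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the positive semidefinite order. Besides the triangle inequality for $\Delta$, we use three standard facts.
\begin{enumerate}
\item[(a)] The total variation distance between product measures is at most $(\sum_iH_i^2)^{1/2}$, where $H_i^2=\int(\sqrt{f_i}-\sqrt{f_i'})^2\,dP_i$ and $f_i,f_i'$ are the densities of the factors with respect to $P_i$. If $f_i'\ge1/2$, then $H_i^2\le2\int(f_i-f_i')^2\,dP_i$.
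\item[(b)] Gaussian shift experiments with unit noise are equivalent if their mean vectors have the same inner products. Two shifts of the same noise are within total variation equal to the norm of their difference.
\item[(c)] The best guaranteed powers at level $\alpha$ in two experiments differ by at most $2\Delta/\alpha$. To see this, transfer a test with error $\varepsilon>\Delta$ and multiply it by $\alpha/(\alpha+\varepsilon)$.
\end{enumerate}

\subsection{A lemma on square roots}

\begin{lem}\label{roots}
Consider positive semidefinite $D\times D$ matrices, and let $n\ge2$ and $\ell=\log(2nD)$.
\begin{enumerate}
\item[(i)] If $V_1,\dots,V_n$ are independent with $\|V_i\|\le K^2$, $G'=\sum_iV_i$ and $G=\E G'$, then
\[
\E\|G'^{1/2}-G^{1/2}\|^2\le CK^2\ell^3 .
\]
\item[(ii)] If $\|G\|\le nK^2$ and $-\varepsilon G\preceq G'-G\preceq\varepsilon G$, then for every $v$,
\[
|(G'^{1/2}-G^{1/2})v|\le C\big(K|v|+\varepsilon\ell\,|G^{1/2}v|\big).
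\]
\end{enumerate}
\end{lem}

\begin{proof}
The integral representation of the square root gives
\begin{equation}\label{int}
G'^{1/2}-G^{1/2}=\frac1\pi\int_0^\infty\lambda^{-1/2}\Psi_\lambda\,d\lambda,\qquad
\Psi_\lambda=\lambda\{(G+\lambda)^{-1}-(G'+\lambda)^{-1}\}.
\end{equation}
Since $\|\Psi_\lambda\|\le1$, the range $\lambda\le K^2$ contributes at most $K$ in norm. Put $\chi_\lambda=\min\{1,(nK^2/\lambda)^{1/2}\}$, and note that $\int_{K^2}^\infty\chi_\lambda\lambda^{-1}d\lambda=\log n+2$.

(i) Let $E_\lambda=(G+\lambda)^{-1/2}(G'-G)(G+\lambda)^{-1/2}$. Then
\[
\Psi_\lambda=\lambda(G+\lambda)^{-1/2}\{I-(I+E_\lambda)^{-1}\}(G+\lambda)^{-1/2}.
\]
Hence $\|\Psi_\lambda\|\le2\|E_\lambda\|$ if $\|E_\lambda\|\le1/2$, and the same bound is trivial otherwise. For independent centered symmetric matrices $X_i$, Theorem I of Tropp (2016) gives
\[
\Big(\E\Big\|\sum_iX_i\Big\|^2\Big)^{1/2}\le C\sqrt\ell\,\Big\|\sum_i\E X_i^2\Big\|^{1/2}+C\ell\,\big(\E\max_i\|X_i\|^2\big)^{1/2}.
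\]
The matrix $E_\lambda$ is the centered sum of $\widetilde V_i=(G+\lambda)^{-1/2}V_i(G+\lambda)^{-1/2}$. These satisfy $0\preceq\widetilde V_i\preceq(K^2/\lambda)I$ and
\[
\sum_i\E\widetilde V_i^2\preceq\frac{K^2}{\lambda}\,G(G+\lambda)^{-1}\preceq\frac{K^2\chi_\lambda^2}{\lambda}\,I.
\]
Therefore $(\E\|\Psi_\lambda\|^2)^{1/2}\le C\sqrt\ell K\chi_\lambda\lambda^{-1/2}+C\ell K^2/\lambda$. Minkowski's inequality in \eqref{int} proves (i).

(ii) If $\varepsilon>1/2$, the claim follows from $|G'^{1/2}v|\le\sqrt{1+\varepsilon}\,|G^{1/2}v|$. Otherwise write $G'-G=G^{1/2}EG^{1/2}$ with $\|E\|\le\varepsilon$, so that
\[
\Psi_\lambda v=(G'+\lambda)^{-1}G^{1/2}\;E\;\lambda(G+\lambda)^{-1}G^{1/2}v.
\]
From $G\preceq2G'$ and $\|G\|\le nK^2$ we get $\|(G'+\lambda)^{-1}G^{1/2}\|\le\chi_\lambda\lambda^{-1/2}$. Thus $|\Psi_\lambda v|\le\varepsilon\chi_\lambda\lambda^{-1/2}|G^{1/2}v|$, and \eqref{int} proves (ii).
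\end{proof}

\subsection{Proof of Theorem~\ref{general}}

\emph{Step 1: finite support.} Partition the ball of radius $K$ into finitely many cells of small diameter, and replace $x_i$ by its conditional mean given its cell. The hypotheses are preserved by convexity. As the diameter tends to zero with $n$ fixed, both experiments converge to the original ones in total variation, uniformly over $|v|\le r$. By sufficiency we may therefore assume that the $i$th observation is $x_i$ itself, and that it takes finitely many values.

\emph{Step 2: embedding one observation.} Suppress $i$, and let $x$ take the values $z_a$ with probabilities $p_a$. Let $\pi(u)$, $u\ge0$, be the neutral Wright--Fisher diffusion started at $(p_a)$. This is a continuous martingale in the probability simplex with
\[
d\langle\pi_a,\pi_c\rangle=\pi_a(1\{a=c\}-\pi_c)\,du;
\]
see Ethier and Kurtz (1986, Chapter 8, Theorem 2.8) for its existence. For $a\ne c$, It\^o's formula gives $\E\pi_a(u)\pi_c(u)=e^{-u}p_ap_c$. So the limit $\pi(\infty)$ is a vertex of the simplex, and by the martingale property it is vertex $a$ with probability $p_a$. Define
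\[
W(u)=\sum_a\pi_a(u)z_a,\qquad V(u)=\frac12\sum_{a\ne c}\pi_a(u)\pi_c(u)(z_a-z_c)(z_a-z_c)^\top,
\]
the mean and covariance of the distribution $\pi(u)$. Then $W$ is a bounded martingale with $W(0)=0$ and $d\langle W\rangle=V\,du$, and $W(\infty)$ has the law of $x$. Moreover,
\begin{equation}\label{prop}
\|V(u)\|\le K^2,\qquad \E V(u)=e^{-u}\,\mathrm{Cov}(x).
\end{equation}

Fix $v\in\Theta$. We have $|v^\top W|\le b$ and $v^\top Vv\le2b^2\sum_{a\ne c}\pi_a\pi_c$. The last sum lies in $[0,1]$ and has mean at most $e^{-u}$. By Minkowski's inequality, $\int_0^\infty v^\top Vv\,du$ has $L^2$ norm at most $4b^2$. The process
\[
\Lambda(u)=\exp\Big\{v^\top W(u)-\frac12\int_0^uv^\top Vv\Big\}
\]
is a bounded local martingale, hence a martingale with mean one, and
\begin{equation}\label{lam}
1-b(1+u)\le\Lambda(u)\le1+2b .
\end{equation}
Since $|e^{y/2}-\sqrt{1+y}|\le Cy^2$ for $|y|\le1/2$, and $1-e^{-y}\le y$, we also have
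\begin{equation}\label{hell}
\E\Big\{\sqrt{\Lambda(\infty)}-\sqrt{1+v^\top W(\infty)}\Big\}^2\le Cb^4 .
\end{equation}

\emph{Step 3: the coupling.} Run these diffusions independently for $i=1,\dots,n$ under a probability $\PP$, together with an independent Brownian motion $B'$ in $\mathbb R^D$. Put $W_+=\sum_iW_i$, $\widehat\Gamma_u=\sum_iV_i(u)$ and $\Gamma_u=e^{-u}\Gamma$. Let $\Pi_u$ be the projection onto the range of $\widehat\Gamma_u$, and let $\dagger$ denote the Moore--Penrose inverse. By L\'evy's characterization,
\[
dB=(\widehat\Gamma_u^{1/2})^\dagger\,dW_++(I-\Pi_u)\,dB'
\]
defines a standard Brownian motion, and $dW_+=\widehat\Gamma_u^{1/2}dB$. Set $X=(W_i(\infty))_{i\le n}$ and $Z=\int_0^\infty e^{-u/2}dB\sim N(0,I_D)$. None of these objects depends on $v$.

Define probabilities $Q_v^0$, $Q_v^1$, $Q_v^2$ by their respective densities with respect to $\PP$:
\[
\prod_i\{1+v^\top W_i(\infty)\},\qquad \prod_i\Lambda_i(\infty),\qquad \exp\{v^\top\Gamma^{1/2}Z-v^\top\Gamma v/2\}.
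\]
Under $Q_v^0$, $X$ has its law in the first experiment. Under $Q_v^2$, $Z\sim N(\Gamma^{1/2}v,I_D)$. The first density is a function of $X$ and the third is a function of $Z$. Taking as kernels the conditional laws under $\PP$ of $Z$ given $X$, and of $X$ given $Z$, we obtain
\[
\Delta\le\sup_{v\in\Theta}\mathrm{TV}(Q_v^0,Q_v^2).
\]
By \eqref{hell} and (a), $\mathrm{TV}(Q_v^0,Q_v^1)\le C\sqrt n\,b^2$.

The densities of $Q_v^1$ and $Q_v^2$ are the stochastic exponentials of $\int(\widehat\Gamma_u^{1/2}v)^\top dB$ and $\int(\Gamma_u^{1/2}v)^\top dB$. By Girsanov's theorem, their Kullback--Leibler divergence is
\begin{equation}\label{kl}
\mathrm{KL}(Q_v^1\,\|\,Q_v^2)=\frac12\int_0^\infty\E_{Q_v^1}\big|(\widehat\Gamma_u^{1/2}-\Gamma_u^{1/2})v\big|^2\,du .
\end{equation}
The martingale term has mean zero because the right side is finite, by \eqref{prop} and the boundedness of the density of $Q_v^1$.

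\emph{Step 4: bounding the divergence.} The density of $Q_v^1$ is a product, so the matrices $V_i(u)$ remain independent under $Q_v^1$. Their sum has mean $\Gamma_u'=\sum_i\E_\PP[\Lambda_i(u)V_i(u)]$. By \eqref{prop} and \eqref{lam},
\[
-b(1+u)\Gamma_u\preceq\Gamma_u'-\Gamma_u\preceq2b\,\Gamma_u .
\]
Apply Lemma~\ref{roots}(i) to $\widehat\Gamma_u$ and $\Gamma_u'$, and Lemma~\ref{roots}(ii) to $\Gamma_u'$ and $\Gamma_u$ with $\varepsilon=2b(1+u)$. Since $v^\top\Gamma_uv\le e^{-u}nb^2$, the integrand in \eqref{kl} is at most
\[
C\{\ell^3K^2r^2+\ell^2(1+u)^2e^{-u}nb^4\}.
\]
We use this bound for $u\le\log n$. For larger $u$, the integrand is at most $2v^\top(\Gamma_u'+\Gamma_u)v\le6e^{-u}nK^2r^2$. Hence the divergence is at most $C(\ell^4K^2r^2+\ell^2nb^4)$. Pinsker's inequality completes the proof. \qed

\subsection{Proof of Theorem~\ref{local}}

Expectations and $L^2$ norms of random variables are taken under $\mu_0$. By \eqref{err},
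\[
\big|\log\{q(\epsilon_j-y)/q(\epsilon_j)\}-y\xi_j\big|\le My^2/2 .
\]
The ratio has mean one, so $\E e^{y\xi_j}\le e^{My^2/2}$ for all real $y$. Thus $\xi_j$ is centered and sub-Gaussian.

For $h\in\cH(\rho)$, the likelihood ratio of the complete data $(T,U,Y,R)$ is
\[
\prod_j\frac{q(\epsilon_j-h(T_j))}{q(\epsilon_j)}=e^{\zeta+\zeta'},\qquad \zeta=\sum_jh(T_j)\xi_j,\quad |\zeta'|\le mM\rho^2/2.
\]
Here $\E e^{y\zeta}\le e^{mM\rho^2y^2/2}$. The inequality $|e^y-1-y|\le y^2e^{|y|}$ gives $\|e^{\zeta+\zeta'}-1-\zeta\|_2\le C\rho^2$. Conditioning on $O$ yields
\begin{equation}\label{lr}
\Big\|\frac{dP_{\mu_0+h}}{dP_{\mu_0}}-1-S(h)\Big\|_2\le C\rho^2 .
\end{equation}

We next choose coordinates in which both $h$ and the score vector are short. Let $n\le2^{d}<2n$. For $0\le l\le d$, let $h_l$ be the step function obtained by averaging $h$ over the dyadic intervals of length $2^{-l}$, and put $h_{-1}=0$. Let $v(h)\in\mathbb R^D$, $D<4n$, list the values of $h_l-h_{l-1}$ on these intervals, for all $l\le d$. Then $h_d(t)=e(t)^\top v(h)$, where $e(t)$ is the zero--one vector marking the $d+1$ intervals that contain $t$. Write $\bar\rho=\rho^{1-1/(2s)}\ge\rho$. Because $s>1/2$,
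\begin{equation}\label{vr}
|v(h)|^2\le\rho^2+\sum_{l\ge1}2^l\min\{2\rho,\,L2^{-(l-1)s}\}^2\le C\bar\rho^2 .
\end{equation}
Also $\|h_d\|_\infty\le\rho$, and
\[
\|h-h_d\|_\infty\le\min(2\rho,Ln^{-s})\le(2\rho)^{1-1/(2s)}(Ln^{-s})^{1/(2s)}\le C\bar\rho/\sqrt n .
\]

Truncating $\xi_j$ at a suitable multiple of $\sqrt{\log n}$ and recentering gives a centered function $\bar\xi_j$ of $\epsilon_j$ with $|\bar\xi_j|\le C\sqrt{\log n}$ and $\|\xi_j-\bar\xi_j\|_2\le C/\sqrt n$. Using a regular conditional distribution, define
\[
x(O)=\E\Big[\sum_j\bar\xi_j\,e(T_j)\,\Big|\,O\Big].
\]
This vector is centered, and
\begin{equation}\label{kb}
|x|\le K:=C\log n,\qquad |x^\top v(h)|\le b:=C\rho\sqrt{\log n}.
\end{equation}
Furthermore, for all $h\in\cH(\rho)$ simultaneously,
\begin{equation}\label{env}
|S(h)-x^\top v(h)|\le\Xi(O):=\E\Big[\sum_j\Big(\frac{C\bar\rho}{\sqrt n}|\xi_j|+\rho|\xi_j-\bar\xi_j|\Big)\,\Big|\,O\Big],\qquad \|\Xi\|_2\le\frac{C\bar\rho}{\sqrt n}.
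\end{equation}

We may assume $b\le1/2$, since otherwise the claimed bound exceeds one when its constant is large. By \eqref{lr}, \eqref{env} and (a), $\cE_n$ is within $C(\sqrt n\rho^2+\bar\rho)$ of $n$ observations from $\{1+x^\top v(h)\}P_{\mu_0}$. By Theorem~\ref{general}, \eqref{vr} and \eqref{kb}, that experiment is within
\[
C\{(\log n)^3\bar\rho+(\log n)^2\sqrt n\rho^2\}
\]
of $N(\Gamma^{1/2}v(h),I_D)$, where $\Gamma=n\,\mathrm{Cov}(x)$. By (b), the latter is equivalent to white noise on $L^2(P_{\mu_0})$ shifted by $\sqrt n\,x^\top v(h)$. By \eqref{env}, this shift is within $C\bar\rho$ of $\sqrt nS(h)$. Adding the three errors proves the theorem. \qed

\subsection{Proof of Theorem~\ref{global}}

We use the sample splitting argument of Nussbaum (1996), and may assume that $n$ is large. Put $\rho_n=(\log n/n)^{s/(2s+1)}$. We first construct, in each of $\cE_n$ and $\cG_n$, an estimator with supremum error at most $C\rho_n$ outside an event of probability $C/n$, uniformly in $\mu$. Partition $[0,1]$ into equal intervals $J$ with length of order $\rho_n^{1/s}$.

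In $\cE_n$, a subject visits $J$ with probability at least $c_0|J|/m$. By Chernoff's bound, at least $c_0n|J|/(2m)$ subjects do so, except with probability $n^{-2}$. Keep the first response in $J$ from each of them. Given the times, these responses are independent, have variances at most $\sigma^2$, and have means within $L|J|^s$ of $\mu(t)$ for every $t\in J$. Split them into $\lceil16\log n\rceil$ blocks of nearly equal size, and take the median of the block averages. By the inequalities of Chebyshev and Hoeffding, its error is at most $L|J|^s+C\{\log n/(n|J|)\}^{1/2}\le C\rho_n$, except with probability $n^{-2}$. A union bound over $J$ gives the claim.

In $\cG_n$, consider the element $f_J=\sum_jY_j1\{T_j\in J\}$ of $L^2(P_0)$. It satisfies $\|f_J\|_2^2\le m\sigma^2F(J)$. Since $\E\xi_j=0$ and, by integration by parts, $\E\xi_j\epsilon_j=1$, we have $\E_0[S(\mu)f_J]=\int_J\mu\,dF$. Hence $\langle Z,f_J\rangle/\{\sqrt nF(J)\}$ is normal, its mean is an average of $\mu$ over $J$, and its variance is at most $m\sigma^2/(c_0n|J|)$. The normal tail bound gives the claim.

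In both cases we may replace the estimator by a near-closest member $\widehat\mu$ of a countable uniformly dense subset of $\cH(\infty)$. Then, outside an event of probability $C/n$, $\mu-\widehat\mu$ belongs to $\cH(C\rho_n)$ with $L$ replaced by $2L$.

Write $n=n_1+n_2$ with $n_1=\lfloor n/2\rfloor$. Compute $\widehat\mu$ from $\cE_{n_1}$, subtract it from the responses of the other $n_2$ subjects, apply the kernel of Theorem~\ref{local} at $\mu_0=0$, and add $\sqrt{n_2}S(\widehat\mu)$. The reverse operation subtracts $\sqrt{n_2}S(\widehat\mu)$, applies the reverse kernel, and adds $\widehat\mu$ to the responses. Conditioning on the first part shows that
\[
\Delta(\cE_{n_1}\otimes\cE_{n_2},\ \cE_{n_1}\otimes\cG_{n_2})\le C(\log n)^3\{\sqrt n\rho_n^2+\rho_n^{1-1/(2s)}\}+C/n .
\]
Next compute $\widehat\mu$ from $\cG_{n_2}$, and replace $\cE_{n_1}$ by $\cG_{n_1}$ in the same way. By (b), $\cG_{n_1}\otimes\cG_{n_2}$ is equivalent to $\cG_n$. Substituting $\rho_n$ gives the stated bound. \qed

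\subsection{Proof of Proposition~\ref{sharp}}

Let $\varphi_l$ be the tent of height $L/(2\sqrt n)$ on the $l$th of $n$ equal intervals. Every function $\sum_l\pm\varphi_l$ belongs to the class. Give the signs a uniform prior, and call a decision successful if it guesses more than $n/2$ of them correctly. In both experiments the signs are independent a posteriori, so it is optimal to guess each by its posterior mode. Given the visit times, if any, these guesses are correct independently with probabilities $\Phi(\sqrt{a_l})$, where $\Phi$ is the standard normal distribution function.

In $\cG_n$ we have $a_l=n\|\varphi_l\|_2^2=L^2/(12n)$. The success probability tends to $\Phi(L/\sqrt{6\pi})$ by the central limit theorem.

In $\cE_n$ we have $a_l=\sum_i\varphi_l(T_i)^2$. In probability, $\max_la_l\to0$, $\sum_la_l\to L^2/12$, and the fraction of nonzero $a_l$ tends to $1-e^{-1}$. By the Cauchy--Schwarz inequality,
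\[
n^{-1/2}\sum_l\sqrt{a_l}\le L\{(1-e^{-1})/12\}^{1/2}+o_p(1).
\]
The conditional central limit theorem bounds the limiting success probability by $\Phi(L\{(1-e^{-1})/(6\pi)\}^{1/2})$, which is strictly smaller. The two optimal success probabilities differ by at most $\Delta$. \qed

\subsection{Proof of Theorem~\ref{power}}

Take $\rho=n^{-a}$ and the notation of the proof of Theorem~\ref{local}. Put $x_i=x(O_i)$ and $\Gamma=\nu\,\mathrm{Cov}(x)$. Let $\cB_\eta$ be the conditional law, given the records, under which the labels are independent with densities
\[
1+(A_i-p)\,x_i^\top v(\eta)
\]
with respect to $\mathrm{Bernoulli}(p)$. Apply \eqref{lr} and \eqref{env} with $h=(A_i-p)\eta$, and then (a). Uniformly over $\eta\in\cH(\rho)$, the law of the trial is within $o(1)$ in total variation of the following law:
\begin{equation}\label{factor}
\text{the records are drawn from }P_{\mu_0}^{\otimes n},\text{ and then the labels from }\cB_\eta .
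\end{equation}

(i) Apply Theorem~\ref{general} to \eqref{factor}, with the pairs $(O_i,A_i)$ as observations and $(A_i-p)x_i$ as score vectors. Their total covariance is $\Gamma$. As in the proof of Theorem~\ref{local}, the trial, the experiment $N(\Gamma^{1/2}v(\eta),I_D)$ and $\cG_\nu$ are within $o(1)$ of each other. Fact (c) proves (i).

(ii) Fix the records and apply Theorem~\ref{general} to the labels alone. Uniformly in the records, the experiment $\cB=\{\cB_\eta\}$ is within $o(1)$ of $N(\widehat\Gamma^{1/2}v(\eta),I_D)$, where $\widehat\Gamma=p(1-p)\sum_ix_ix_i^\top$. When the records are drawn from $P_{\mu_0}^{\otimes n}$, Lemma~\ref{roots}(i) and \eqref{vr} give
\[
\sup_{\eta\in\cH(\rho)}|(\widehat\Gamma^{1/2}-\Gamma^{1/2})v(\eta)|=O_p\{(\log n)^{5/2}\bar\rho\}=o_p(1).
\]
Thus $\Delta(\cB,\cG_\nu)=o_p(1)$. By (c), the best guaranteed power over $\cA$ in $\cB$ is at least $\cP_\nu(\cA)-o_p(1)$, uniformly in $\cA$.

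Define $\widehat\cB_\eta$ like $\cB_\eta$, but with $x_i^\top v(\eta)$ replaced by $\sum_{j\in R_i}\eta(T_{ij})\widehat\omega_{ij}$, truncated to $[-1/2,1/2]$. The truncation does not increase the distance to $x_i^\top v(\eta)$. By (a), \eqref{mar}, \eqref{env} and \eqref{rate},
\begin{equation}\label{plug}
\sup_\eta\mathrm{TV}^2(\cB_\eta,\widehat\cB_\eta)\le C\rho^2\sum_{i,j}(\widehat\omega_{ij}-\omega_{ij})^2+C\sum_i\Xi(O_i)^2=O_p(\sqrt n\rho^2+\bar\rho^2)=o_p(1).
\end{equation}

Consider the functions $\phi:\{0,1\}^n\to[0,1]$ with mean at most $\alpha$ under $\mathrm{Bernoulli}(p)^{\otimes n}$, and fix a finite $1/n$-net of this set in the supremum norm. Select the first member of the net that maximizes the minimal power under $\{\widehat\cB_\eta:\eta\in\cA\}$, and evaluate it at the observed labels. The selection is measurable, since the infimum may be taken over a countable uniformly dense subset of $\cA$. It depends only on the records, which proves the assertion about the level.

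By \eqref{plug}, the selected test has power at least $\cP_\nu(\cA)-o_p(1)$ under $\cB_\eta$, simultaneously for all $\eta\in\cA$. Averaging over the records and using \eqref{factor} gives guaranteed power at least $\cP_\nu(\cA)-o(1)$ in the trial. The reverse inequality follows from (i). \qed

\subsection{Proof of Proposition~\ref{size}}

Fix $0<\varepsilon<1$ and let $n\sim(1\pm\varepsilon)n_0(\delta)$. Then $\delta$ is of order $(\log n/n)^{s/(2s+1)}$, so $\cA_\delta\subset\cH(n^{-a})$ for some fixed $a>1/4$ and all small $\delta$. The best guaranteed power is nondecreasing in $n$. By Theorem~\ref{power}, it suffices to show that $\cP_\nu(\cA_\delta)$ tends to $\alpha$ with the minus sign and to $1$ with the plus sign. We adapt the argument of Lepski and Tsybakov (2000).

Let $g=(\delta/L)^{1/s}$ and $\varphi_t(t')=(\delta-L|t'-t|^s)_+$ for $t'\in[0,1]$. Each $\varphi_t$ belongs to $\cA_\delta$. For $t\in[g,1-g]$,
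\begin{equation}\label{energy}
\|\varphi_t\|_2^2=\frac{4s^2\,\delta^2g}{(s+1)(2s+1)},\qquad \nu w_*\|\varphi_t\|_2^2\sim2(1\pm\varepsilon)\log(1/g).
\end{equation}
For other $t\in[0,1]$, the squared norm is at least half as large.

\emph{Lower bound.} By \eqref{form}, there is a short fixed interval, near a minimizer of $w$, such that $\cI(h)\le(1+\varepsilon)w_*\|h\|_2^2$ for all $h$ supported in it. It carries $H\asymp1/g$ complete bumps $\varphi_t$ with disjoint supports. The Gram matrix of their shifts in $\cG_\nu$ is at most $z^2I_H$, where $z^2\sim2(1-\varepsilon^2)\log H$. Adding an independent Gaussian observation makes the Gram matrix equal to $z^2I_H$ and can only increase the best power.

By (b), the likelihood ratio averaged over the bumps is then distributed under $H_0$ as $\bar\Lambda=H^{-1}\sum_l\exp(zZ_l-z^2/2)$, with independent standard normal $Z_l$. For $0<y\le1$, the von Bahr--Esseen inequality states that $\E|\sum_lX_l|^{1+y}\le2\sum_l\E|X_l|^{1+y}$ for independent centered $X_l$. It gives
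\[
\E|\bar\Lambda-1|^{1+y}\le CH^{-y}\exp\{z^2y(1+y)/2\},
\]
which tends to zero for $y=\varepsilon^2$. So the average power of any level-$\alpha$ test is at most $\alpha+o(1)$.

\emph{Upper bound.} Put $f=\varphi_t/w$, so that $\|f\|_1\le C\sqrt g\,\|\varphi_t\|_2$. By \eqref{form},
\[
\Big|\int h\varphi_t\Big|\le|\cI(h,f)|+C\|h\|_2\|f\|_1\le\{1+o(1)\}\,w_*^{-1/2}\|\varphi_t\|_2\,\cI(h)^{1/2},
\]
uniformly in $t$ and $h$. By the Riesz representation theorem, $\cG_\nu$ contains a normal unbiased estimator of $\int\eta\varphi_t$ with variance at most $\{1+o(1)\}\|\varphi_t\|_2^2/(\nu w_*)$. Let $Z_t$ be this estimator divided by its standard deviation.

Take an equally spaced grid with mesh of order $g/\log(1/g)$, and put $z_0=\{(2+\varepsilon)\log(1/g)\}^{1/2}$. Reject if $|Z_t|>z_0$ at a grid point in $[g,1-g]$, or if $|Z_t|>z_0/2$ at one of the $O(\log(1/g))$ other grid points. By a union bound, the size tends to zero.

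Let $\eta\in\cA_\delta$, say with $\eta(t_0)\ge\delta$, and let $t$ be the grid point nearest to $t_0$. The H\"older condition gives $\eta\ge\varphi_t-o(\delta)$ on the support of $\varphi_t$. Hence $\int\eta\varphi_t\ge\{1-o(1)\}\|\varphi_t\|_2^2$. By \eqref{energy}, the mean of $Z_t$ exceeds its threshold by an amount tending to infinity, uniformly in $\eta$. The power therefore tends to one. \qed

\subsection{Proof of Proposition~\ref{missing}}

Since $\Sigma$ is bounded and $|R|\le m$, there is $c_1>0$ with $c_1I\preceq G_R^{-1}\preceq\tau^{-2}I$. In \eqref{gauss}, the diagonal entries contribute $\int wh^2$. The off-diagonal entries are bounded by $\tau^{-2}$, so they contribute a form with a bounded kernel $k$. Also,
\[
\cI(h)\ge c_1\E|h_R|^2\ge c_1\tau^2\int wh^2 .
\]
This proves \eqref{form}, and the same argument applies to the full trial. Proposition~\ref{size} now gives the limit $w_*^{\rm full}/w_*$.

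Let $G$ be the matrix $G_R$ for $R=\{1,\dots,N\}$. The number $1/(G_R^{-1})_{jj}$ is the residual variance of coordinate $j$ of an $N(0,G)$ vector after regression on the other coordinates in $R$. Adding regressors cannot increase it, so $(G_R^{-1})_{jj}\le(G^{-1})_{jj}$. The right side is a function of $T$. Conditioning on $T$ in \eqref{w} gives $w\le\theta w^{\rm full}$ almost everywhere, and by continuity everywhere. Taking minima completes the proof. \qed

\end{document}
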